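\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Role of Corank in Classification and Robust Generation of Margin-Separated Classes under Unknown Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Corank and Unknown Label Noise}
\institute{}
\maketitle

\begin{abstract}
Methods for learning from noisy labels usually invert the confusion matrix. Out-of-distribution data can make this impossible: with more classes than labels, the matrix is singular as well as unknown. We show that inversion is unnecessary. Consider $K$ arbitrarily distributed classes in the unit ball, pairwise linearly separated with a margin, under class-conditional noise whose unknown matrix has corank at most $r$. We learn the noisy posterior in time $\poly(d)\exp(\poly(r,\log N))$. Here $d$ is the dimension, and $N$ bounds the numbers of classes and labels and the reciprocals of the margin, the error and the $(K-r)$-th singular value. If the rows are $1/N$ apart and the priors are at least $1/N$, we recover the matrix and the clean classifier up to a permutation, and we convert any accurate unconditional generator into clean conditional generators. Statistical query algorithms have worst-case cost $d^{\Omega(r)}$ for $r\le\sqrt d-1$, even when the matrix is known. In that model, quasi-polynomial cost is therefore possible in the worst case exactly when the corank is polylogarithmic. For overlapping softmax classes with polynomially bounded weights and a well-conditioned matrix, the same algorithm learns the noisy posterior in quasi-polynomial time.

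\keywords{PU Learning \and Robust Generation \and Label Noise \and Multicalibration.}
\end{abstract}

\section{Introduction}

Classifiers and conditional generators both need class labels, and the available labels are often incomplete or wrong. In Positive-Unlabeled~(PU) learning~\cite{bekker,xu}, only some examples of the classes of interest are labeled. The rest sit in a pool that also contains out-of-distribution data. Missing and wrong labels can both be described by a confusion matrix $C$, with one row for each true class and one column for each observed label.

When $C$ is known and invertible, one can correct the classification loss~\cite{patrini}, or corrupt the labels of a conditional GAN in the same way as the real ones~\cite{rcgan,kaneko}. Yu et al.~\cite{yu} asked for clean generation and accurate classification together, with out-of-distribution data and without knowledge of $C$. Their CNI-CGAN estimates the matrix during training. Their theorem describes the optimal generator when the classes have disjoint supports, but it does not say whether that optimum can be found. Statistical methods for estimating $C$~\cite{patrini,li,katz} similarly start from an accurate noisy posterior or from an exact solution of an optimization problem.

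Out-of-distribution data add a second difficulty. Several foreign classes may be present, each mislabeled in its own way and none with a label of its own. The rows of $C$ are then linearly dependent, and even a known matrix cannot be inverted. Diakonikolas et al.~\cite{dmrt} point out that existing efficient methods have costs that grow with the reciprocal of the least singular value. They prove a super-polynomial statistical query lower bound for three linearly separable classes and a known singular matrix, with no margin assumption. This leaves open how much a singular matrix costs when there is a margin.

In this paper, we determine that cost up to a polynomial in the exponent. For classes that are pairwise separated with an inverse-polynomial margin, it is governed by the \emph{corank} $r$, the number of singular values that are zero or negligible. Firstly, we learn the noisy posterior in time exponential only in a polynomial of $r$ and of the logarithm of the problem size, for every input distribution and without knowing $C$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:alg}). With separated rows and non-negligible priors this gives the clean classifier and, from an unconditional generator, the clean conditional generators (Corollary~\ref{cor:main}). Secondly, we show that statistical query algorithms need cost exponential in $r$ in the worst case (Theorem~\ref{thm:lower}). Finally, for well-conditioned $C$ we learn the noisy posterior of softmax models, whose classes need not be disjoint (Theorem~\ref{thm:soft}). All results assume that the noise depends on the input only through its class.

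\section{Our Method}

\subsection{Learning with an Unknown Confusion Matrix}

\noindent\textbf{Problem Setting.} Let $X\in\R^d$ be the input, with $\|X\|\le1$, and let $Y\in[K]$ be its hidden class. We observe independent copies of $(X,\tilde Y)$, where $\tilde Y\in[L]$ and
\[
P(\tilde Y=a\mid X,Y)=C_{Ya}
\]
for an unknown row-stochastic $K\times L$ matrix $C$. Write $C_y$ for its rows and $\sigma_1\ge\dots\ge\sigma_K$ for its singular values, padded with zeros if $L<K$. The clean posterior is $\rho_j(x)=P(Y=j\mid X=x)$, and the noisy posterior is $\eta(x)=C^\top\rho(x)$. One parameter $N\ge2$ measures the size of the problem, and we always assume $K,L\le N$. Unmarked norms are Euclidean or operator norms, $e_a$ is a standard basis vector, and running times count arithmetic operations.

\smallskip\noindent\textbf{Two Models of the Classes.} The classes are \emph{$\gamma$-separated} if for each pair $j<k$ there is a function $\ell_{jk}(x)=\ip{w_{jk}}{(1,x)}$ with $\|w_{jk}\|\le1$ such that, almost surely, $\ell_{jk}(X)\ge\gamma$ when $Y=j$ and $\ell_{jk}(X)\le-\gamma$ when $Y=k$. This is a quantitative form of disjoint supports, and it includes multiclass linear classifiers with a margin. The classes follow a \emph{softmax model of norm $N$} if $\rho_j(x)\propto\exp\ip{w_j}{(1,x)}$ with $\|w_j\|\le N$. Neither model restricts the distribution of $X$ further.

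\smallskip\noindent\textbf{From Multi-PU Learning to Singular Matrices.} Suppose there are $k$ positive classes, and the labels are their names and the symbol ``unlabeled''. Let the pool also contain $r+1$ out-of-distribution classes. Then $K=k+r+1$ and $L=k+1$, so $C$ has corank at least $r$, with equality when its columns are independent. The same count applies when a positive class has subclasses that are labeled at different rates. The priors, labeling rates and mislabeling rates are all unknown to us.

\subsection{Noise-Invariant Calibration}

\noindent\textbf{Principle of the Design.} We train a predictor $\Phi$ of the \emph{noisy} label, with values in the probability simplex of $\R^L$. We require its residual to be uncorrelated with low-degree polynomials in the input and in the prediction itself. A linear change of label coordinates preserves degrees. The requirement thus holds in the coordinates suited to $C$, although the learner does not know them.

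A \emph{unit form} is a function $x\mapsto\ip{w}{(1,x,\Phi(x))}$ with $\|w\|\le1$. A \emph{test of degree $D$} is a linear combination of products of at most $D$ unit forms, with coefficients of total absolute value at most $1$. A product of tests is a test, and the degrees add.

\begin{definition}
The predictor $\Phi$ is \emph{calibrated at level $D$} if
\begin{equation}\label{eq:cal}
\big|\E[H(X)\ip{\xi}{e_{\tilde Y}-\Phi(X)}]\big|\le e^{-D}\|\xi\|
\end{equation}
for every test $H$ of degree $D$ and every $\xi\in\R^L$.
\end{definition}
This is a form of the low-degree multicalibration of Gopalan et al.~\cite{gksz}. Since $H$ depends only on $X$, we may replace $e_{\tilde Y}$ by $\eta(X)$ in Eq.~\ref{eq:cal}.

\smallskip\noindent\textbf{Theoretical Guarantee for Singular Matrices.} A calibrated predictor need not be accurate in general. Our main result shows that here it must be. The proof is in Appendices~\ref{app:sign} and~\ref{app:main}.

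\begin{theorem}\label{thm:main}
Let the classes be $1/N$-separated, and let $0\le r<K$. Assume that one of the following holds:

\noindent(a) $\sigma_{K-r}\ge1/N$;

\noindent(b) there is an $L\times L$ matrix $A$ with $\|A\|,\|A^{-1}\|\le N$ such that each column of $CA$ has at most $r+1$ nonzero entries.

\noindent If $\Phi$ is calibrated at level $D\ge c\,(r+2)^{18}\log^4N$, where $c$ is an absolute constant, then $\E\|\Phi(X)-\eta(X)\|_1\le1/N$.
\end{theorem}

Condition (a) says that the corank is at most $r$, and it places no restriction on the last $r$ singular values. Condition (b) allows a large corank if the dependencies are local. An example is a set of coarse labels that each merge at most $r+1$ classes and then pass through an unknown well-conditioned channel. We have not optimized the exponents.

The proof uses the determinants
\begin{equation}\label{eq:det}
Z(\xi,\xi')=\ip{\xi}{\Phi}\ip{\xi'}{\eta}-\ip{\xi'}{\Phi}\ip{\xi}{\eta}
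=\ip{\xi}{\Phi}\ip{\xi'}{\eta-\Phi}-\ip{\xi'}{\Phi}\ip{\xi}{\eta-\Phi}.
\end{equation}
By the second expression, $Z$ is almost orthogonal to all tests. If $C$ is singular, there may be no $\xi$ for which $C\xi$ isolates a given class. There are, however, enough vectors $\xi$ for which $C\xi$ is supported on $r+1$ classes. For two such vectors, the sign of $Z$ is determined by the signs of $O((r+1)^2)$ unit forms, however large $K$ is. Some of these forms involve $\Phi$ and have no margin. A reweighting argument deals with them and shows that, wherever $Z$ is not negligible, a planar projection of $\Phi$ lies near one of a few lines. A second application of that argument shows that it lies near the correct line.

\smallskip\noindent\textbf{Theoretical Guarantee for Overlapping Classes.} Yu et al.~\cite{yu} note that disjointness can fail in practice. When $C$ is well conditioned, we can replace it by a softmax model. The proof is in Appendix~\ref{app:soft}.

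\begin{theorem}\label{thm:soft}
Let the classes follow a softmax model of norm $N$, and let $\sigma_K\ge1/N$. If $\Phi$ is calibrated at level $D\ge c\log^6N$, where $c$ is an absolute constant, then $\E\|\Phi(X)-\eta(X)\|_1\le1/N$.
\end{theorem}

\noindent\textbf{Comparison with Earlier Work.} For two classes, random label noise can be handled in polynomial time~\cite{kearns,bfkv}. For many classes, the guarantees of loss correction and of robust conditional GANs~\cite{patrini,rcgan} need a known invertible matrix. The anchor-point estimator~\cite{patrini} assumes that $\eta$ has been learned, which is what our theorems supply. The recent estimator of de Juan et al.~\cite{dejuan} assumes a square, diagonally dominant matrix. The recent algorithms of~\cite{dim,dkm} tolerate adversarial noise, but they need Gaussian or log-concave inputs and their error grows with the noise rate. General methods for intersections of margin halfspaces~\cite{ks} are exponential in the number of halfspaces or in a power of $1/\gamma$. Theorem~\ref{thm:main} includes $r=0$, but its point is the singular case. There we know of no earlier distribution-free algorithm that reaches arbitrarily small error in time subexponential in both $K$ and $1/\gamma$, even for $r=1$ and known $C$.

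\subsection{Algorithm}

We use the boosting procedure for multicalibration~\cite{hkrr,gksz} with a polynomial kernel, as in~\cite{ghr}. The procedure is standard, and our contribution is the analysis of its output. For an integer $D\ge1$, put
\[
\varphi(x,p)=\big((1,x,p)/\sqrt3\big)^{\otimes D},\quad \tau=(2e)^{-D},\quad T=\lceil7/\tau^2\rceil,\quad n=\lceil32Te^D/\tau^2\rceil .
\]

\noindent\textbf{D-Step:} Draw $n$ fresh examples and form the kernel discriminator between the observed and the predicted labels,
\[
\hat G=\frac1n\sum_{i=1}^n\big(e_{\tilde y_i}-\Phi(x_i)\big)\,\varphi(x_i,\Phi(x_i))^\top .
\]

\noindent\textbf{C-Step:} If the Frobenius norm satisfies $\|\hat G\|_F\le3\tau/4$, return $\Phi$. Otherwise replace $\Phi(x)$ by the Euclidean projection of $\Phi(x)+\hat G\varphi(x,\Phi(x))$ onto the simplex.

\smallskip\noindent\textbf{Procedure.} Start from the uniform predictor and alternate the two steps for at most $T$ rounds. No estimate of $C$ or of the class priors is used.

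\begin{proposition}\label{prop:alg}
The procedure uses $e^{O(D)}$ examples and $\poly(d,L)e^{O(D)}$ time. With probability at least $1-e^{-D}$ it returns a predictor calibrated at level $D$, which can be evaluated within the same time bound.
\end{proposition}

This proposition and the two corollaries below are proved in Appendix~\ref{app:alg}.

\section{Consequences and Limits}

\subsection{Generation and Classification}

\noindent\textbf{Separated Classes.} Labels cannot distinguish classes with equal rows, so we merge such classes. Let $c_1,\dots,c_{K'}$ be the distinct rows of $C$, and define $Y'$ by $C_Y=c_{Y'}$. If all rows differ, then $Y'$ is the true class.

\begin{corollary}\label{cor:main}
Assume that the classes are $1/N$-separated and that (a) or (b) of Theorem~\ref{thm:main} holds. Assume also that $\|c_i-c_j\|_1\ge1/N$ for $i\ne j$, and that $\pi_j=P(Y'=j)\ge1/N$ for all $j$. Given $N$ and $r$, in time $\poly(d)\exp(O((r+2)^{18}\log^4N))$ one can compute vectors $\hat c_j$ and a classifier $\hat Y$ with the following properties. With probability at least $1-1/N$, and up to one common permutation of the indices:

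\noindent(1) $\|\hat c_j-c_j\|_1\le1/(10N)$ for all $j$, and $P(\hat Y(X)\ne Y')\le N^{-2}$.

\noindent(2) Let an unconditional generator be within total variation $\alpha\le\pi_j/8$ of the law of $X$. Keeping its samples with $\hat Y=j$ accepts with probability at least $\pi_j/4$. The result is within total variation $2\alpha/\pi_j+1/N$ of the law of $X$ given $Y'=j$.
\end{corollary}

Smaller errors are obtained by increasing $N$. The unconditional generator needs no labels, and a stream of unlabeled data can serve as one with $\alpha=0$. The corollary also separates out-of-distribution classes that have no label, provided their rows differ. If label $a$ is more likely under one row than under every other row by $1/N$, then that row has the estimate with the largest $a$-th entry. This names the positive classes.

\smallskip\noindent\textbf{Overlapping Classes.} With overlap, $\eta$ need not determine $C$. We add an approximate version of the usual anchor condition.

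\begin{corollary}\label{cor:soft}
Let the classes follow a softmax model of norm $N$, and suppose that $P(\rho_j(X)\ge1-\beta)\ge1/N$ for every $j$. Here $1/N\le\beta\le c_0\sigma_K^3/\sqrt K$ for a small absolute constant $c_0$. Given $N$ and $K$, in time $\poly(d)\exp(O(\log^6N))$ one can compute $\hat\rho$ with values in $[0,1]^K$ such that, with probability at least $1-1/N$ and up to a permutation,
\[
\E\|\hat\rho(X)-\rho(X)\|=O(\beta/\sigma_K^3).
\]
Take a generator within total variation $\alpha$ of the law of $X$, and accept its sample $x$ with probability $\hat\rho_j(x)$. The accepted samples are within total variation $O(\alpha+\beta/\sigma_K^3)/P(Y=j)$ of class $j$.
\end{corollary}

\subsection{Necessity of a Small Corank}

A statistical query~(SQ) algorithm~\cite{kearns} asks for expectations of functions of $(X,\tilde Y)$ with values in $[-1,1]$, and receives them up to an additive tolerance. The next result adapts the parity lower bound of~\cite{kearns,bfjkmr} to matrices with distinct rows. The proof is in Appendix~\ref{app:lower}.

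\begin{theorem}\label{thm:lower}
Let $d\ge16$ and $1\le r\le\sqrt d-1$. There is a family of instances in $\R^{d+1}$ that satisfy the hypotheses of Corollary~\ref{cor:main}, with condition (a) and $N=d+1$. They share one law of $X$ and one matrix $C$, which has corank $r$ and distinct rows. Suppose an SQ algorithm makes $Q$ queries of tolerance $\tau$ and, on each instance, with probability at least $2/3$ outputs a classifier with error at most $1/20$ up to a permutation. Then
\[
Q/\tau^2\ge\frac{2\,d^{r/2}}{3(r+1)}-2(r+2).
\]
\end{theorem}

Our D-Step can be carried out with one query for each of the $L(d+L+1)^D$ entries of $\hat G$, and the rest of Corollary~\ref{cor:main} uses only unlabeled points. Unlabeled points do not help in Theorem~\ref{thm:lower}, because the law of $X$ is fixed. So consider the instances of Corollary~\ref{cor:main} with condition (a) and dimension at most $N$. For SQ algorithms with unlabeled data, \textbf{the worst-case cost is quasi-polynomial in $N$ if and only if $r$ is polylogarithmic in $N$}.

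\section{Discussion and Conclusion}

Our results have several limits. The exponents are too large for practical use, and we report no experiments. The noise must be class-conditional, which pseudo labels computed deterministically from the same input generally are not. The lower bound concerns SQ algorithms and the worst matrix of each corank. We do not treat overlapping classes together with a singular matrix. We also do not obtain polynomial time. Already $r=1$ includes intersections of two margin halfspaces, for which the best bound we know is quasi-polynomial~\cite{ks}.

Within these limits, clean classification and generation require neither knowledge of the confusion matrix nor its invertibility. For margin-separated classes, the number of classes affects the running time only quasi-polynomially, and the exponential cost comes from the linear dependencies among the rows.

\appendix

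\section{A Lemma on Signs}\label{app:sign}

We write $\E[U;\mathcal A]$ for the expectation of $U$ on the event $\mathcal A$, and we set $\sgn0=1$. A function of a few signs has a low-degree sign representation when all its arguments have a margin~\cite{brs}. The following lemma needs no margin. Fixing the magnitude of a variable by reweighting with its even powers is an idea used by Barak, Kothari and Steurer~\cite{bks}.

\begin{lemma}\label{lem:sign}
Let $M\ge1$, $0<\delta\le e^{-M}$ and $\Theta=20M\log^2(1/\delta)$. Let $R$ be a random variable with $\E|R|\le1$, let $z$ be a random vector in $[-1,1]^M$, and let $F:\{\pm1\}^M\to\{\pm1\}$. Assume that

\noindent(i) $|\E[R\,z^\nu]|\le e^{-\Theta}$ for every monomial $z^\nu$ of degree at most $\Theta$;

\noindent(ii) $\E[|R|;\,R\,F(\sgn z)<0]\le e^{-\Theta}$.

\noindent Then $\E[|R|\prod_iz_i^2]<\delta$.
\end{lemma}

The lemma also applies to fewer than $M$ variables, by padding with $z_i=1$.

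\begin{proof}
For $p\in\mathbb Z_{\ge0}^M$ put $\mu(p)=\E[|R|\prod_iz_i^{2p_i}]\le1$, and suppose that $\mu(\one)\ge\delta$. Let $n=\lfloor4M\log(1/\delta)\rfloor+1$, so that $4M<n\le5M\log(1/\delta)$. H\"older's inequality gives $\mu(n\one)\ge\delta^n$.

\emph{Choice of weights.} Let $p$ maximize $\mu(p)\exp(-\|p-n\one\|^2/(4M))$. Comparing with $n\one$ gives
\[
\mu(p)\ge\delta^n,\qquad\|p-n\one\|^2\le4Mn\log(1/\delta)<n^2 .
\]
Hence $1\le p_i\le2n-1$. Let $\E'$ be the expectation under the density $|R|\prod_iz_i^{2p_i}/\mu(p)$. Put $b_i=\exp((p_i-n)/(4M))$ and $u_i=|z_i|/b_i$. Under this density $u_i>0$ almost surely. For $q\in\{-1,0,1\}^M$, the maximality of $p$ gives
\begin{equation}\label{eq:mom}
\E'\prod_iu_i^{2q_i}\le\frac{\mu(p+q)}{\mu(p)\prod_ib_i^{2q_i}}\le e^{\|q\|^2/(4M)}\le e^{1/4}.
\end{equation}

\emph{A correlated polynomial.} Define
\[
H(z)=\sum_{\omega\in\{\pm1\}^M}F(\omega)\prod_i\Big(\frac{1+\omega_iz_i/b_i}{2}\Big)^2 .
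\]
The product for $\omega=\sgn z$ is at least $\prod_iu_i$, and the products sum to $\prod_i(1+u_i^2)/2$. Therefore $F(\sgn z)H(z)\ge2\prod_iu_i-\prod_i(1+u_i^2)/2$. By Jensen's inequality and Eq.~\ref{eq:mom},
\[
\E'\prod_iu_i\ge\Big(\E'\prod_iu_i^{-2}\Big)^{-1/2}\ge e^{-1/8}.
\]
Averaging Eq.~\ref{eq:mom} over $q\in\{0,1\}^M$ gives $\E'\prod_i(1+u_i^2)/2\le e^{1/4}$. As $2e^{-1/8}-e^{1/4}>0.4$, we obtain
\begin{equation}\label{eq:corr}
\E\Big[|R|\,F(\sgn z)\,H(z)\prod_iz_i^{2p_i}\Big]>0.4\,\delta^n .
\end{equation}

\emph{Contradiction.} The polynomial $H\prod_iz_i^{2p_i}$ has degree at most $4Mn\le\Theta$. Its coefficients have total absolute value at most $2^M\prod_i\max(1,b_i^{-2})\le2^Me^{n/2}\le e^n$. By (i) and (ii), each of its monomials satisfies $|\E[|R|F(\sgn z)z^\nu]|\le3e^{-\Theta}\le3\delta^{3n}$. The left side of Eq.~\ref{eq:corr} is thus at most $3e^n\delta^{3n}\le3e^{-n}\delta^n$. This is a contradiction, since $n\ge5$. \qed
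\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound one determinant that involves few classes.

\begin{lemma}\label{lem:pair}
Let the classes be $\gamma$-separated with $\gamma\le1$, and let $m\ge2$ and $0<\epsilon\le1/4$. Let $\|\xi\|,\|\xi'\|\le1/2$, and suppose that the supports of $C\xi$ and $C\xi'$ have a union $S$ of size at most $m$. If $\Phi$ is calibrated at level $D\ge c_1m^{18}\log^4(1/(\gamma\epsilon))$, where $c_1$ is an absolute constant, then $\E|Z(\xi,\xi')|\le3\epsilon$.
\end{lemma}

\begin{proof}
Separation makes $Y$ a function of $X$, so $\eta(X)=C_Y$. For $a,b\in\R^2$ write $a\wedge b=a_1b_2-a_2b_1$. Put
\[
V=(\ip{\xi}{\Phi},\ip{\xi'}{\Phi}),\qquad\lambda_y=(\ip{\xi}{C_y},\ip{\xi'}{C_y}).
\]
These vectors have norm at most $1$, and $Z=Z(\xi,\xi')=V\wedge\lambda_Y$. For $s\in S$ let $v_s=\lambda_s/\|\lambda_s\|$ and $\Delta_s=V\wedge v_s$. Thus $|\Delta_s|$ is the distance from $V$ to the line $\R v_s$. We have $Z=\|\lambda_Y\|\Delta_Y$ if $Y\in S$, and $Z=0$ otherwise.

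\emph{Parameters.} Define, in this order,
\begin{gather*}
g=(\gamma/4)^{m^2},\qquad\delta_2=\frac{g\,\epsilon\,(\epsilon/4)^{2m}}{m\,10^m},\qquad\Theta_2=20m^2\log^2(1/\delta_2),\\
h=e^{-\Theta_2}/3,\qquad\kappa=h^{m+1},\qquad\delta_1=g\,\kappa^{2m+2},\qquad\Theta_1=20m^2\log^2(1/\delta_1).
\end{gather*}
Then $\delta_1,\delta_2\le e^{-m^2}$ and $h\le\epsilon/4$. With $\Lambda=\log(1/(\gamma\epsilon))$, we have $\Theta_2=O(m^6\Lambda^2)$, $\log(1/\delta_1)=O(m^8\Lambda^2)$ and $\Theta_1=O(m^{18}\Lambda^4)$. We may therefore assume $D\ge\Theta_1+1$. By Eqs.~\ref{eq:cal} and~\ref{eq:det},
\begin{equation}\label{eq:orth}
|\E[ZH]|\le e^{-\Theta_1}\quad\text{for every test $H$ of degree }\Theta_1 .
\end{equation}

\emph{Variables that identify the class.} For $s<t$ in $S$ and signs $\theta_{st}\in\{\pm1\}$, put $z_{st}=(\ell_{st}(X)+\theta_{st}\gamma/2)/2$. The variables $z_{st}$, $\Delta_s$ and $\ip{V}{v_s}$ are unit forms with values in $[-1,1]$. For every $\theta$, the signs of the $z_{st}$ determine $Y$ on the event $Y\in S$, because $Y$ is the only class that wins all its comparisons. Moreover, at every point,
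\begin{equation}\label{eq:avg}
\operatorname*{avg}_\theta\ \prod_{s<t}z_{st}^2=\prod_{s<t}\frac{\ell_{st}^2+\gamma^2/4}{4}\ge g .
\end{equation}

\emph{Step 1: $V$ is near some line.} When $Z\ne0$, its sign is that of $\Delta_Y$, which is a function of the signs of the $z_{st}$ and the $\Delta_s$. Apply Lemma~\ref{lem:sign} to these variables with $R=Z$, $M=m^2$ and $\delta=\delta_1$, and average over $\theta$. By Eq.~\ref{eq:avg} we get $\E[|Z|\prod_s\Delta_s^2]\le\kappa^{2m+2}$. Hence
\begin{equation}\label{eq:lines}
\E\big[|Z|;\ |\Delta_s|>\kappa\text{ for all }s\in S\big]\le\kappa^2 .
\end{equation}

\emph{Step 2: isolating one line.} Fix $s\in S$. Call $t\in S$ \emph{near} if $|v_s\wedge v_t|\le h$, and \emph{far} otherwise. Put
\[
a=\ip{V}{v_s},\qquad\omega=\prod_{t\text{ far}}\Big(\frac{\Delta_t}{v_s\wedge v_t}\Big)^2,\qquad R_s=10^{-m}Z\,a\,\omega .
\]
Since $\|V-av_s\|=|\Delta_s|$, every $t\in S$ satisfies
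\begin{equation}\label{eq:proj}
|\Delta_t-a\,(v_s\wedge v_t)|\le|\Delta_s| .
\end{equation}
We apply Lemma~\ref{lem:sign} to $R_s$ and the variables $z_{st'}$, $s<t'$ ranging over all pairs of $S$, with $M=m^2$ and $\delta=\delta_2$. We choose $F$ to equal $\sgn(v_s\wedge v_Y)$, for the fixed class $s$, on the event $Y\in S$. To check the hypotheses, let $\mathcal A$ be the event that $|\Delta_t|\le\kappa$ for some near $t$.

Outside $\mathcal A$, either all $|\Delta_t|$ exceed $\kappa$, or $|\Delta_t|\le\kappa$ for a far $t$. In the first case we use $\omega\le h^{-2m}$ and Eq.~\ref{eq:lines}. In the second, $\omega\le\kappa^2h^{-2m}$. Together,
\[
\E[|R_s|;\mathcal A^c]\le2\cdot10^{-m}\kappa^2h^{-2m}\le h^2 .
\]

On $\mathcal A$, the point $V$ is within $\kappa$ of a near line, so $|\Delta_s|\le h+\kappa\le2h$. Then Eq.~\ref{eq:proj} gives $\omega\le9^m$, so $|R_s|\le0.9|Z|$. In particular $\E|R_s|\le1$. Suppose also that $R_sF<0$. Then $\Delta_Y\cdot a\,(v_s\wedge v_Y)\le0$, and Eq.~\ref{eq:proj} gives $|Z|\le|\Delta_Y|\le2h$. Therefore
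\[
\E[|R_s|;R_sF<0]\le h^2+2h\le e^{-\Theta_2},
\]
which is (ii). Next, $h^{2m}a\omega$ is a test of degree $2m$, and $\Theta_2+2m\le\Theta_1$. So Eq.~\ref{eq:orth} bounds the expectations in (i) by $h^{-2m}e^{-\Theta_1}\le h^2\le e^{-\Theta_2}$. Lemma~\ref{lem:sign} and Eq.~\ref{eq:avg} now give
\begin{equation}\label{eq:Rs}
\E|R_s|\le\delta_2/g .
\end{equation}

\emph{Step 3: conclusion.} Suppose $|Z|>\epsilon$ and $|\Delta_s|\le\kappa$. Then $\|V\|>\epsilon$, so $|a|\ge\epsilon/2$. For far $t$, Eq.~\ref{eq:proj} gives $|\Delta_t/(v_s\wedge v_t)|\ge\epsilon/2-\kappa/h\ge\epsilon/4$. There are at most $m-1$ far classes, so $|R_s|\ge10^{-m}(\epsilon/4)^{2m}|Z|$. By Eq.~\ref{eq:Rs},
\[
\E\big[|Z|;\ |Z|>\epsilon,\ |\Delta_s|\le\kappa\big]\le\epsilon/m .
\]
Summing over $s$ and using Eq.~\ref{eq:lines} gives $\E|Z|\le\epsilon+\epsilon+\kappa^2\le3\epsilon$. \qed
\end{proof}

We now prove the theorem. Put $\sigma=N^{-6}$.

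\paragraph{Sparse vectors.} We claim that there are a subspace $\mathcal V\subseteq\R^L$ and at most $N$ vectors $\xi^j$ such that:
\begin{itemize}
\item $\|\xi^j\|\le N^7$, and $C\xi^j$ has at most $r+1$ nonzero entries;
\item every unit vector of $\mathcal V$ is a combination of the $\xi^j$ with coefficients in $[-N,N]$;
\item $\|C\xi\|\le\sigma\|\xi\|$ for all $\xi\in\mathcal V^\perp$.
\end{itemize}
Under (b), take $\mathcal V=\R^L$ and the columns of $A$.

Under (a), let $\mathcal V$ be spanned by the right singular vectors with singular value at least $\sigma$. Its dimension $q$ is at least $K-r$. Take a $K\times q$ matrix whose columns form a basis of $C\mathcal V$, and choose a set $J$ of $q$ rows with the largest absolute determinant. For $j\in J$, let $u^j\in C\mathcal V$ be the vector that agrees with $e_j$ on $J$. It has at most $r+1$ nonzero entries, and Cramer's rule gives $\|u^j\|_\infty\le1$. Let $\xi^j\in\mathcal V$ solve $C\xi^j=u^j$. Then $\|\xi^j\|\le\sqrt K/\sigma\le N^7$. A unit vector $\xi\in\mathcal V$ equals $\sum_{j\in J}\ip{C_j}{\xi}\xi^j$, and these coefficients lie in $[-1,1]$. This proves the claim.

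\paragraph{All determinants are small.} Apply Lemma~\ref{lem:pair} to each pair $\xi^j/(2N^7)$, $\xi^k/(2N^7)$, with $m=2r+2$, $\gamma=1/N$ and $\epsilon=N^{-28}$. By bilinearity,
\[
\E|Z(\xi,\xi')|\le12N^{18}\epsilon\le\sigma\qquad\text{for unit }\xi,\xi'\in\mathcal V .
\]
For a unit vector $\xi\in\mathcal V^\perp$ we have $|\ip{\xi}{\eta}|\le\sigma$. Eq.~\ref{eq:cal} with $H=\ip{\xi}{\Phi}$ gives
\[
\E\ip{\xi}{\Phi}^2\le\E[\ip{\xi}{\Phi}\ip{\xi}{\eta}]+e^{-D}\le\tfrac12\E\ip{\xi}{\Phi}^2+\tfrac12\sigma^2+e^{-D}.
\]
Since $e^{-D}\le\sigma^2$, we get $\E|\ip{\xi}{\Phi}|\le2\sigma$. Hence $\E|Z(\xi,\xi')|\le3\sigma$ for every unit $\xi'$. Splitting both arguments along $\mathcal V$ and $\mathcal V^\perp$ gives $\E|Z(\xi,\xi')|\le7\sigma$ for all unit $\xi,\xi'\in\R^L$.

Finally, the entries of $\Phi$ and of $\eta$ sum to $1$, so $Z(e_a,\one)=\Phi_a-\eta_a$. Thus $\E\|\Phi-\eta\|_1\le7L^{3/2}\sigma\le1/N$. \qed

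\section{Proof of Theorem~\ref{thm:soft}}\label{app:soft}

For $j<K$ choose $\xi^j$ with $C\xi^j=e_j$ and $\|\xi^j\|\le N$. Put $\xi^K=\one-\sum_{j<K}\xi^j$, so that $C\xi^K=e_K$ and $\|\xi^K\|\le N^2$. Define $\psi_j=\ip{\xi^j}{\Phi}$. Then $\rho_j=\ip{\xi^j}{\eta}$ and $\sum_j\psi_j=1$, but $\psi_j$ may be negative. Let $\Lambda=\lceil c_2\log N\rceil$ for a large constant $c_2$.

\paragraph{One pair of classes.} Fix $j\ne k$, and put $a=\psi_j/N^2$, $b=\psi_k/N^2$ and $t=\frac12\log(\rho_j/\rho_k)$. Then $a$, $b$ and $t/N$ are unit forms, with $|a|,|b|\le1$ and $|t|\le2N$. Let
\[
Z=b\rho_j-a\rho_k=\sqrt{\rho_j\rho_k}\,\zeta,\qquad\zeta=be^t-ae^{-t}.
\]
We have $|Z|\le\min(1,|\zeta|)$. Since $Z=b(\rho_j-\psi_j)-a(\rho_k-\psi_k)$, every test $H$ of degree $D-1$ satisfies $|\E[ZH]|\le2N^2e^{-D}$. We claim that
\begin{equation}\label{eq:softpair}
\E|abZ|\le18e^{-\Lambda}.
\end{equation}

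Let $p=16\Lambda$, $T(t)=\sum_{i<p}t^i/i!$ and $\vartheta=t^p/p!\ge0$. Put $W_0=bT(t)-aT(-t)$ and $W_\pm=W_0\pm\vartheta$. Always $|W_\pm|\le2e^{|t|}$. If $|t|\le p/2$, then $|W_0-\zeta|\le4\vartheta$. If $|t|>p/2$, then $\vartheta\ge(p/2)^p/p!\ge1$. In both cases
\begin{equation}\label{eq:W}
\max(|W_+|,|W_-|)=|W_0|+\vartheta\ge|Z|/4 .
\end{equation}

Fix $W\in\{W_+,W_-\}$ and put $\Gamma=abW$. On the event $|\Gamma|>2e^{-\Lambda}$, the sign of $Z$ is determined as follows.
\begin{itemize}
\item If $t\ge\Lambda$, then $|b|e^t\ge|\Gamma|/2>e^{-\Lambda}\ge|a|e^{-t}$. So $\sgn Z=\sgn b$.
\item If $t\le-\Lambda$, then by symmetry $\sgn Z=-\sgn a$.
\item If $|t|\le2\Lambda$, then $|W-\zeta|\le5\vartheta\le5(e/8)^{16\Lambda}<|W|$. So $\sgn Z=\sgn W$.
\end{itemize}
Let $B=6(2N)^p$. For $\Lambda'\in\{\Lambda,2\Lambda\}$ consider
\[
z=\big(a,\ b,\ W/B,\ (t-\Lambda')/B,\ (t+\Lambda')/B\big).
\]
Its coordinates are tests of degree $p$ with values in $[-1,1]$. Their signs determine $\sgn Z$ whenever $|\Gamma|>2e^{-\Lambda}$.

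Suppose that $\E[|Z|;|\Gamma|\ge4e^{-\Lambda}]\ge e^{-\Lambda}$. Put
\[
\delta=e^{-2\Lambda}B^{-6},\quad\Theta=100\log^2(1/\delta),\quad n=\lceil\Theta+\Lambda\rceil,\quad R=\frac{Z\,\Gamma^{2n}}{\E[|Z|\Gamma^{2n}]} .
\]
The denominator is at least $e^{-\Lambda}(4e^{-\Lambda})^{2n}$. Hence
\[
\E[|R|;|\Gamma|\le2e^{-\Lambda}]\le e^\Lambda4^{-n}\le e^{-\Theta},
\]
which gives (ii) of Lemma~\ref{lem:sign} with $M=5$. Next, $\log B=O(\log^2N)$ and $n=O(\log^4N)$. For a monomial $z^\nu$ of degree at most $\Theta$, the function $(\Gamma/B)^{2n}z^\nu$ is a test of degree $O(\log^5N)$. Therefore
\[
|\E[Rz^\nu]|\le e^\Lambda(e^\Lambda B)^{2n}\cdot2N^2e^{-D}\le e^{-\Theta}
\]
when $D\ge c\log^6N$, which gives (i). So $\E[|R|\prod_iz_i^2]<\delta$ for both values of $\Lambda'$.

On the other hand, $\prod_iz_i^2=\Gamma^2(t^2-\Lambda'^2)^2B^{-6}$, and at each point $|t^2-\Lambda'^2|\ge1$ for at least one value of $\Lambda'$. Also $\E[|R|;|\Gamma|>2e^{-\Lambda}]\ge1/2$. The two expectations thus sum to at least $2\delta$, a contradiction.

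We conclude that $\E[|Z|;|abW_\pm|\ge4e^{-\Lambda}]<e^{-\Lambda}$ for both signs. Outside these two events, Eq.~\ref{eq:W} gives $|abZ|\le16e^{-\Lambda}$. This proves Eq.~\ref{eq:softpair}.

\paragraph{All classes.} Let $\kappa=\max_{j,k}|\psi_j\psi_k(\psi_k\rho_j-\psi_j\rho_k)|$. By Eq.~\ref{eq:softpair}, $\E\kappa\le18N^8e^{-\Lambda}$. Put $\theta=\ip{\psi}{\rho}/\|\psi\|^2$ and $u=\rho-\theta\psi$. Since $\|\psi\|^2\ge1/K$, we have $|\theta|\le\sqrt K$. The identity
\[
\|\psi\|^2\psi_ju_j=\sum_k\psi_j\psi_k(\psi_k\rho_j-\psi_j\rho_k)
\]
gives $|\psi_ju_j|\le K^2\kappa$. If $u_j<0$, then $|u_j|\le|\theta\psi_j|$ because $\rho_j\ge0$, and so $u_j^2\le K^{5/2}\kappa$. As $\sum_ju_j=1-\theta$, it follows that
\[
\|u\|_1\le1-\theta+2K^3\sqrt\kappa .
\]
Multiply by $\|\psi\|^2$, which lies in $[1/N,N^5]$, and take expectations. Calibration gives $\E[(1-\theta)\|\psi\|^2]=\E\ip{\psi}{\psi-\rho}\le N^5e^{-D}$. Hence $\E\|u\|_1\le N^{O(1)}e^{-\Lambda/2}$, where the exponent of $N$ does not depend on $c_2$. Since $\rho-\psi=u-(1-\theta)\psi$ and $|1-\theta|\le\|u\|_1$, a bound of the same form holds for $\E\|\rho-\psi\|_1$.

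For a label $i$, put $\xi=e_i-\sum_jC_{ji}\xi^j$. Then $C\xi=0$, so Eq.~\ref{eq:cal} gives $\E\ip{\xi}{\Phi}^2\le\|\xi\|^2e^{-D}$. Moreover
\[
\Phi_i-\eta_i=\ip{\xi}{\Phi}+\sum_jC_{ji}(\psi_j-\rho_j).
\]
Thus $\E\|\Phi-\eta\|_1\le N^{O(1)}e^{-\Lambda/2}\le1/N$ when $c_2$ is large enough. \qed

\section{Proofs of Proposition~\ref{prop:alg} and the Corollaries}\label{app:alg}

\paragraph{Proof of Proposition~\ref{prop:alg}.} Let $G$ be the expectation of $\hat G$ given the earlier rounds. Since $\|\varphi\|\le1$, we have $\E\|\hat G-G\|_F^2\le2/n$. By Markov's inequality and a union bound, $\|\hat G-G\|_F\le\tau/4$ in all rounds with probability at least $1-e^{-D}$. Assume this event.

Projection onto the simplex does not increase the distance to $\eta(x)$. Each update therefore lowers $\E\|\Phi-\eta\|^2$ by at least
\[
2\ip{G}{\hat G}-\|\hat G\|_F^2\ge\|\hat G\|_F^2/3\ge3\tau^2/16 .
\]
This quantity starts at most $1$, so the procedure stops within $T$ rounds, and then $\|G\|_F\le\tau$. A product of at most $D$ unit forms equals $3^{D/2}\ip{w}{\varphi}$ for some $\|w\|\le1$. As $3^{D/2}\tau\le e^{-D}$, Eq.~\ref{eq:cal} follows. Each $\hat G$ is stored through its $n$ examples and their predictions. All computations use only inner products of values of $\varphi$, and each of these costs $O(d+L+D)$. \qed

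\smallskip
Both corollaries use the following fact. If $\nu,\nu'$ are nonzero finite measures and $\nu'$ has mass $\pi$, then their normalizations are within total variation $\|\nu-\nu'\|_1/\pi$.

\paragraph{Proof of Corollary~\ref{cor:main}.} Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:alg} with $N^{c_3}$ in place of $N$, for a large constant $c_3$. Put $\beta=1/(10N)$, and call $x$ good if $\|\Phi(x)-\eta(x)\|_1\le\beta$. By Markov's inequality, a random point fails to be good with probability at most $10N^{1-c_3}\le N^{-2}$.

Draw $\lceil3N\log N\rceil$ unlabeled points. They miss some value of $Y'$ with probability at most $N^{-2}$. So with overall probability at least $1-1/N$, all of them are good and every value occurs. Their predictions are then within $2\beta$ in $\ell_1$ for equal values of $Y'$, and at least $8\beta$ apart otherwise. A maximal $3\beta$-separated subset thus contains exactly one vector $\hat c_j$ for each value. Let $\hat Y(x)$ be the index of the $\hat c_j$ nearest to $\Phi(x)$. It is correct on good points, which proves (1).

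For (2), the restriction of the generator to $\{\hat Y=j\}$ is within $2\alpha+N^{-2}$ in $\|\cdot\|_1$ of the measure $P(X\in\cdot\,,Y'=j)$. Its mass is therefore at least $\pi_j/4$, and the fact above gives the bound on total variation. \qed

\paragraph{Proof of Corollary~\ref{cor:soft}.} We use the guarantee of Gillis and Vavasis~\cite{gv} for the successive projection algorithm. Let $K$ vectors of norm at most $1$ form a matrix with $K$-th singular value $s>0$. Suppose that all input points are within $\nu$ of their convex hull, and that each of the $K$ vectors is within $\nu$ of an input point. If $\nu$ is at most a small constant times $s^3/\sqrt K$, then the algorithm finds all $K$ vectors to error $O(\nu/s^2)$, up to order, in polynomial time.

The condition on $\beta$ implies $\sigma_K\ge1/N$. Apply Theorem~\ref{thm:soft} and Proposition~\ref{prop:alg} with $N^{c_3}$ in place of $N$, and draw $\lceil3N\log N\rceil$ unlabeled points. As above, with probability at least $1-1/N$ all of them satisfy $\|\Phi-\eta\|\le\beta$, and each class $j$ has a point with $\rho_j\ge1-\beta$. Their predictions meet the hypothesis with $\nu=3\beta$. We obtain a matrix $\hat C$ whose rows have error $O(\beta/\sigma_K^2)$. For small $c_0$, its $K$-th singular value is at least $\sigma_K/2$.

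Let $\hat\rho(x)$ be the least-squares solution of $\hat C^\top u=\Phi(x)$, clipped to $[0,1]^K$. Then $\|\hat\rho-\rho\|\le(2/\sigma_K)\|\Phi-\hat C^\top\rho\|$, whose expectation is $O(\beta/\sigma_K^3)$. The statement on generation follows from the fact above. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction.} Put $k=r+1$ and $K=k+1$. The labels are $\pm1$, with
\[
\E[\tilde Y\mid Y=y]=(-1)^{y-1}y/K .
\]
The rows of $C$ are at least $2/K$ apart in $\ell_1$. Any two of them have determinant at least $1/K$ in absolute value. So $C$ has rank $2$ and corank $r$, and $\sigma_2\ge1/(2K)\ge1/d$.

With probability $1/2$, let $X=(\omega/\sqrt d,0)$ with $\omega$ uniform in $\{\pm1\}^d$. Otherwise let $X=(0,(k-2i)/\sqrt d)$ with $i$ uniform in $\{0,\dots,k\}$. For a set $S\subseteq[d]$ of size $k$, define $Y\in[K]$ by
\[
\sum_{i\in S}X_i+X_{d+1}=\frac{k-2(Y-1)}{\sqrt d}.
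\]
Each class has probability at least $1/(2K)\ge1/d$. Thresholds of the left side separate the classes with margin at least $1/\sqrt{(k+2)d}\ge1/d$.

Let $\mathcal S$ be a largest family of $k$-sets whose elements have the same sum modulo $d$. No two members share $k-1$ elements, and
\[
|\mathcal S|\ge\frac1d\binom dk=\frac1{r+1}\binom{d-1}{r}\ge\frac{d^{r/2}}{r+1}.
\]
Our instances are those with $S\in\mathcal S$.

\paragraph{Queries.} Let $\chi_S=\prod_{i\in S}\omega_i$. On the cube, $f_S=\E[\tilde Y\mid\omega]=\chi_SY/K$. Its Fourier support consists of $S$ and its subsets of size $k-1$. The functions $f_S$, $S\in\mathcal S$, are therefore orthogonal, and their norms are at most $1$.

Consider the reference distribution in which $\tilde Y$ is an independent fair sign on the cube and is unchanged elsewhere. It does not depend on $S$. For a query $\phi$, the expectations under $S$ and under the reference differ by $\frac12\E_\omega[\phi_1f_S]$, where $\phi_1=(\phi(\cdot,1)-\phi(\cdot,-1))/2$. By Bessel's inequality, the difference exceeds $\tau$ in absolute value for at most $1/\tau^2$ sets $S$. Let the oracle return the reference value whenever it is allowed to, and fix the randomness of the algorithm. Then the algorithm outputs one and the same classifier $\hat Y$ for all but $Q/\tau^2$ sets.

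\paragraph{Output.} Suppose $\hat Y$ has error at most $1/20$ for $S$, up to a permutation. Its error on the cube is at most $1/10$, so some $\pm1$-valued function of $\hat Y$ has correlation at least $0.8$ with $\chi_S$. The functions of $\hat Y$ form a space of dimension at most $K$, and the $\chi_S$ are orthonormal. This can therefore happen for at most $K/0.64\le2K$ sets. Averaging over $S$ and the randomness gives $\frac23|\mathcal S|\le Q/\tau^2+2K$, which is the claim. \qed

\end{document}
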